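# Minimax wavelet density estimation for negatively associated size-biased samples with arbitrary stratum sizes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Doosti and Dewan (2010) stated upper bounds for a wavelet density estimator based on independent size-biased strata, with negative association within each stratum. We determine the minimax $L_r$-risk in this model, $1\le r\le\infty$, over balls of $B^s_{p,q}[0,1]$ with $s>1/p$, uniformly in the number and sizes of the strata. The biasing functions are known, uniformly bounded above and away from zero, and of uniformly bounded variation. The normalizing constants are unknown. Our upper and lower bounds agree up to constants, except for a logarithmic gap at two critical values of $r$ when $q>p$. For $r<p(s+1)$ and stratum sizes $n_m$, the rate is
$$\min\Big\{\Big(\sum_m n_m\Big)^{-s/(2s+2)},\ \Big(\sum_m\sqrt{n_m}\Big)^{-s/(2s+1)}\Big\}.$$
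The upper bounds are attained by a thresholding estimator whose stratum weights change with the resolution level.

*Key words and phrases:* Negative association; stratified sample; size bias; wavelet thresholding; minimax lower bound; effective sample size.

## 1 Introduction

The risk of wavelet density estimators for independent data is well understood; see Donoho *et al.* (1996). Efromovich (2004) developed minimax theory for biased observations. Ramirez and Vidakovic (2010) introduced a wavelet estimator for several strata, each with its own bias. We study their model under the following dependence condition, for which see Joag-Dev and Proschan (1983).

**Definition 1.1** *A random vector $(Y_1,\dots,Y_n)$ is negatively associated (NA) if any two square-integrable, coordinatewise nondecreasing functions of disjoint sets of its coordinates have nonpositive covariance.*

Doosti and Dewan (2010) stated that a linear wavelet estimator keeps its independent-data rate when the strata are NA. Chesneau *et al.* (2012) included estimation of the normalizing constants. Liu and Xu (2014), under their own conditions on the bias, stated $L_r$-bounds of the form found by Donoho *et al.* (1996). Xu (2014) and Kou and Chesneau (2022) treated derivatives of densities and of regression functions. These are upper bounds. We know of no published lower bound that exploits the dependence, and of no rate that is sharp uniformly over stratified designs.

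Here we find such a rate, for $s>1/p$ and biasing functions satisfying (2.1) below, apart from the critical gap mentioned in the abstract. A stratum of size $n$ is worth about $n2^{-j}+\sqrt n$ independent observations at resolution level $j$, with a logarithmic correction for sparse signals. This has three consequences.

- For $r<p(s+1)$, the independent-data rate holds if and only if a fixed positive fraction of the observations lies in strata of bounded size.
- For $p(s+1)<r<p(2s+1)$ and equal strata of intermediate size $n$, there is a regime in which the hardest resolution is $2^j\asymp\sqrt n$.
- For larger $r$ and equal strata of small polynomial size, the usual logarithm in the sparse rate is replaced by its $3/2$ power.

In particular, the NA bound of Doosti and Dewan (2010) cannot hold uniformly over the model (Remark 1).

Section 2 describes the model and the estimator, and proves a moment inequality and a construction of NA vectors. Section 3 gives the upper bound, the lower bound and the explicit rates.

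## 2 Preliminaries

We observe $Y_{mi}$, $1\le i\le n_m$, $1\le m\le M$, and write
$$N=\sum_m n_m,\qquad S=\sum_m\sqrt{n_m},\qquad L=\log(2N).$$
The biasing functions $g_m$ on $[0,1]$ are known and satisfy
$$B^{-1}\le g_m\le B,\qquad \mathrm{TV}(g_m)\le B,\tag{2.1}$$
where TV denotes total variation.

**Definition 2.1** *For a density $f$ on $[0,1]$, let $\mathcal P(f)$ be the set of laws under which the strata are independent, each stratum is NA, and each $Y_{mi}$ has density $g_mf/\mu_m$, where $\mu_m=\int g_mf$.*

Throughout, $K=2^j$. We use a $C^1$ orthonormal wavelet basis $\{\phi_k\}\cup\{\psi_{jk}:j\ge j_0\ge1,\ 0\le k<K\}$ of $L_2[0,1]$ as in Cohen *et al.* (1993). The wavelets have integral zero, and those away from the boundary equal $K^{1/2}\psi(K\cdot-k)$. Put $\chi_{jk}=K^{1/2}\psi_{jk}$. This function has supremum and variation $O(K)$, and vanishes outside an interval $\Delta_{jk}\subset[(k-C)/K,(k+C)/K]$. We have
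$$f=\sum_kc_k\phi_k+\sum_{j\ge j_0}K^{-1}\sum_kb_{jk}\chi_{jk},\qquad c_k=\int f\phi_k,\quad b_{jk}=\int f\chi_{jk}.$$
For $b\in\mathbf R^K$ let $|b|_t=(K^{-1}\sum_k|b_k|^t)^{1/t}$, with the maximum for $t=\infty$. Bounded overlap of the supports gives
$$\Big\|K^{-1}\sum_k|b_k\chi_{jk}|\Big\|_t\le C|b|_t,\qquad 1\le t\le\infty.\tag{2.2}$$

Fix $1\le p,q,r\le\infty$, $R>0$, and $s$ with $\sigma:=s-1/p>0$. Let $F_{s,p,q}$ be the set of densities in $L_2[0,1]$ with $\|(2^{js}|b_j|_p)_j\|_{\ell_q}\le R$. For a sufficiently regular basis this is the usual Besov class. As $|b_{jk}|\le RK^{-\sigma}$, its members have a common upper bound $D$. Define
$$\mathcal R(\hat f)=\sup_{f\in F_{s,p,q}}\ \sup_{P\in\mathcal P(f)}\big(\mathbf E_P\|\hat f-f\|_r^2\big)^{1/2},\qquad \mathcal R^*=\inf_{\hat f}\mathcal R(\hat f).$$
Constants, including those implicit in $\lesssim$ and $\asymp$, may depend on $s,p,q,r,R,B,D$ and the basis. They never depend on $M$, the $n_m$, or the particular $g_m$.

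For an integer $\ell\ge1$, which will measure sparsity, put
$$x_m=\frac{\sqrt{n_m}}K,\qquad \lambda_m^2=\min\{\ell,\ n_m,\ \log(e+1/x_m)\},\qquad a_m=x_m^2+\frac{x_m}{\lambda_m},$$
$$I(j,\ell)=\sum_ma_m,\qquad \delta(j,\ell)=\sqrt{\ell/I(j,\ell)}.$$
Our rate is
$$\rho=\max_{j\ge j_0,\ 1\le\ell\le j}\rho(j,\ell),\qquad \rho(j,\ell)=2^{-\ell/r}\min\{\delta(j,\ell),\ K^{-s}2^{\ell/p}\}.\tag{2.3}$$
Directly from the definitions, $N/K^2\le I(j,\ell)\le2N/K$, the quantity $\delta(j,\ell)$ increases with $\ell$, and
$$\delta(j,1)\asymp\min\Big\{\frac K{\sqrt N},\sqrt{\frac KS}\Big\},\qquad \delta(j,\ell)\le\ell^{3/4}\delta(j,1),\qquad \delta(j+1,\ell)\ge\sqrt2\,\delta(j,\ell).\tag{2.4}$$

Given $(j,\ell)$, estimate the coefficients by
$$\hat b_{jk}=\frac{T(\chi_{jk})}{T(1)},\qquad T(h)=\sum_m\frac{a_m}{I(j,\ell)}\,\frac1{n_m}\sum_{i=1}^{n_m}\frac{h(Y_{mi})}{g_m(Y_{mi})}.\tag{2.5}$$
Define $\hat c_k$ in the same way from $\phi_k$, with stratum weights $n_m/N$. Ratio normalization is standard for biased data (Efromovich, 2004). Applying it after pooling avoids estimating the individual $\mu_m$. Effective sample sizes that vary with the coefficient also occur, for binomial mixtures, in Lee and Kennedy (2026).

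We need four lemmas. The first two serve the upper bound and the last two the lower bound.

**Lemma 2.1** *If $Y_1,\dots,Y_n$ are NA and $\mathrm{TV}(h)\le V$, then for every real $z$,*
$$\mathbf E\exp\Big\{z\sum_i(h(Y_i)-\mathbf Eh(Y_i))\Big\}\le e^{nz^2V^2/2}.$$

**Proof:** Write $h$ as the difference of two nondecreasing functions, each of oscillation at most $V$. For each of them, NA bounds the moment generating function of the centered sum by the product of the marginal ones. By Hoeffding's lemma this product is at most $e^{nz^2V^2/8}$. Apply the Cauchy–Schwarz inequality. □

**Lemma 2.2** *Let $f\le D$ and $t=t_0\ell$ with $t_0\ge4$. If $I(j,\ell)\ge\ell^4$, then under every $P\in\mathcal P(f)$,*
$$\big(\mathbf E|\hat b_j-b_j|_t^t\big)^{1/t}\le C_*\,\delta(j,\ell),$$
*where $C_*$ depends only on $t_0,B,D$ and the basis.*

**Proof:** Write $I=I(j,\ell)$, and let $\xi_{mk}$ be the centered average of $\chi_{jk}/g_m$ over stratum $m$. We first prove
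$$\Big(K^{-1}\sum_k\mathbf E\Big|\sum_ma_m\xi_{mk}\Big|^t\Big)^{1/t}\lesssim\sqrt{\ell I}.\tag{2.6}$$
By Lemma 2.1 and independence, the sum over strata with $x_m\ge1$ is sub-Gaussian with variance factor $C\sum_{x_m\ge1} a_m^2/x_m^2\lesssim I$. This part therefore satisfies (2.6).

Consider a stratum with $x_m<1$, and drop the index $m$. Let $X_k=n^{-1/2}\#\{i:Y_i\in\Delta_{jk}\}$, so that $\mathbf EX_k\lesssim x$. Since $x\lambda\lesssim1$, we have $a\lesssim x/\lambda$. Hence
$$\mathbf E|a\xi_k|^u\le(C/\lambda)^u\,\mathbf EX_k^u,\qquad u\ge1.$$

By Lemma 2.1, the number of observations in an interval of length $O(n^{-1/2})$, divided by $\sqrt n$, has $u$th moment at most $(C\sqrt u)^u$. This applies to each $X_k$. By bounded overlap, the same bound holds for the sum of $\lceil1/x\rceil$ consecutive $X_k$. At most $2Kx$ such groups cover all the indices, so
$$\mathbf EX_k^u\le(C\sqrt u)^u,\qquad K^{-1}\sum_k\mathbf EX_k^u\le x(C\sqrt u)^u.\tag{2.7}$$

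Hölder's inequality gives $\mathbf EX_k^2\le(\mathbf EX_k)^{1-1/u}(\mathbf EX_k^{u+1})^{1/u}$. We obtain three bounds.

- With $u=\log(e+1/x)$, the first part of (2.7) gives $\mathbf EX_k^2\lesssim x\sqrt{\log(e+1/x)}$.
- With $u=t/2$, the second part gives $|(\mathbf EX_k^2)_k|_{t/2}\lesssim x\sqrt\ell$.
- Since $X_k\le\sqrt n$, also $\mathbf EX_k^2\lesssim x\sqrt n$.

Thus $|(\mathbf EX_k^2)_k|_{t/2}\lesssim x\lambda$. Using $\lambda\ge1$ and $x/\lambda\le a$, we conclude that
$$\big|(\mathbf E(a\xi_k)^2)_k\big|_{t/2}\lesssim a,\qquad K^{-1}\sum_k\mathbf E|a\xi_k|^t\le a(C\sqrt t)^t.$$

For independent centered variables $\zeta_m$ and $t\ge2$, Rosenthal's inequality in the form of Pinelis (1994, Theorem 4.1) gives, with an absolute constant,
$$\Big(\mathbf E\Big|\sum\zeta_m\Big|^t\Big)^{1/t}\le C\sqrt t\Big(\sum\mathbf E\zeta_m^2\Big)^{1/2}+Ct\Big(\sum\mathbf E|\zeta_m|^t\Big)^{1/t}.$$
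Apply it across the strata with $x_m<1$, take $|\cdot|_t$ over $k$, and use Minkowski's inequality. The resulting bound is $C(\sqrt{tI}+t^{3/2}I^{1/t})$. Since $t\ge4$ and $I\ge\ell^4$, we have $tI^{1/t}\le t_0\sqrt I$. This proves (2.6).

Finally, $T(1)\ge1/B$ and $\mathbf ET(\chi_{jk})=b_{jk}\mathbf ET(1)$. Therefore
$$|\hat b_{jk}-b_{jk}|\le B|T(\chi_{jk})-\mathbf ET(\chi_{jk})|+B|b_{jk}|\,|T(1)-\mathbf ET(1)|.$$
The first term is controlled by (2.6). In the second, $|b_{jk}|\lesssim D$, and $T(1)$ is sub-Gaussian with variance factor $CI^{-2}\sum a_m^2/n_m\lesssim1/I$, because $a_m\le2n_m$. □

The same ratio argument and Lemma 2.1 give $\mathbf E(\hat c_k-c_k)^2\lesssim1/N$.

Let $\Phi$ be the standard normal distribution function and $\bar\Phi=1-\Phi$. Call a real random variable $\alpha$ *$c_0$-concentrated* if, for some center $a$,
$$P(|\alpha-a|>t)\le2e^{-t^2/c_0^2}\qquad\text{for all }t>0.$$

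**Lemma 2.3** *There is an absolute constant $c_0>0$ with the following property. If $\alpha,\beta$ are $c_0$-concentrated and $W$ is standard normal and independent of $(\alpha,\beta)$, then the events $E=\{W>\alpha\}$ and $F=\{W>\beta\}$ satisfy $P(E\cap F)\ge P(E)P(F)$.*

**Proof:** Let $a,b$ be the centers. Changing the signs of $W,\alpha,\beta$ replaces both events by their complements almost surely, and so preserves their covariance. Exchanging $\alpha$ and $\beta$ if necessary, we may assume $b\ge|a|$.

Put $t=\eta(1+b)$. We can fix an absolute $\eta\in(0,1/20]$ such that
$$\bar\Phi(b+t)\ge\tfrac32\bar\Phi(b-3t)^2\qquad\text{for all }b\ge0.\tag{2.8}$$
For large $b$ this holds for every $\eta\le1/20$, because $1.05^2<2(0.85)^2$. On the remaining bounded range it holds for small $\eta$ by continuity, since $\bar\Phi(b)\le1/2$.

Let $G=\{|\alpha-a|\le t,\ |\beta-b|\le t\}$. For a small absolute $c_0$,
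$$P(G^c)\le4e^{-t^2/c_0^2}\le\bar\Phi(b+t)^2/100.$$

If $a+t\le b-t$, then $F\setminus E\subset G^c$. Both $P(F)$ and $P(E^c)$ are at least $0.99\,\bar\Phi(b+t)$. Hence the covariance, which equals $P(F)P(E^c)-P(F\setminus E)$, is nonnegative.

Otherwise $\alpha,\beta\in[b-3t,b+t]$ on $G$. Then $P(E\cap F)\ge0.99\,\bar\Phi(b+t)$, while $P(E),P(F)\le1.01\,\bar\Phi(b-3t)$. Now use (2.8). □

Negatively correlated normal variables are NA (Joag-Dev and Proschan, 1983). The next lemma shows that, in the equicorrelated case, this survives a small common random distortion.

**Lemma 2.4** *Let $(F_u)$ be a measurable family of continuous distribution functions on $[0,1]$, with $0<F_u<1$ on $(0,1)$. Suppose that*
$$d(u,u')=\sqrt{2n}\sup_{0<y<1}|\Phi^{-1}(F_u(y))-\Phi^{-1}(F_{u'}(y))|$$
*is finite. Let $U$ be a random index such that $\alpha(U)$ is $c_0$-concentrated for every measurable $\alpha$ that is 1-Lipschitz for $d$. Let $(Z_1,\dots,Z_n)$ be a centered normal vector, independent of $U$, with unit variances and correlations $-1/(2n)$. Then the variables $Y_i=F_U^{-1}(\Phi(Z_i))$ are NA, and each has distribution function $\mathbf EF_U$.*

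**Proof:** The marginal law follows by conditioning on $U$. Put $\varrho=1/(2n)$ and $\Psi(z,u)=F_u^{-1}(\Phi(z))$. Since $\Psi(z,u)\le y$ is equivalent to $z\le\Phi^{-1}(F_u(y))$,
$$\Psi(z',u')\ge\Psi(z,u)\qquad\text{whenever }z'\ge z+\sqrt\varrho\,d(u,u').\tag{2.9}$$

Take disjoint index sets $\Gamma_1,\Gamma_2$ and nondecreasing functions $h_1,h_2$ of the corresponding coordinates. By truncation we may assume that $h_1,h_2$ are bounded. Represent
$$Z_i=\sqrt\varrho\,W+Z_i'\quad(i\in\Gamma_1),\qquad Z_i=-\sqrt\varrho\,W+Z_i'\quad(i\in\Gamma_2).$$
Here $W$ is standard normal, and $U,W,Z'_{\Gamma_1},Z'_{\Gamma_2}$ are independent. The last two are normal with covariance matrices $(1+\varrho)\mathrm{Id}-2\varrho\mathbf 1\mathbf 1^\top$, which are positive definite because $2\varrho n=1$.

Let $H_1(w,u)$ and $-H_2(w,u)$ be the expectations of $h_1$ and $h_2$ over $Z'$, with $(W,U)=(w,u)$ fixed. By conditional independence,
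$$\mathrm{Cov}(h_1,h_2)=-\mathrm{Cov}(H_1(W,U),H_2(W,U)).$$
By (2.9), $H_i(w',u')\ge H_i(w,u)$ whenever $w'\ge w+d(u,u')$. So for each real $y$, the function $\alpha(u)=\inf\{w:H_i(w,u)>y\}$ is identically $+\infty$, identically $-\infty$, or finite and 1-Lipschitz. It is measurable, since the infimum can be taken over the rationals. Moreover $\{H_i(W,U)>y\}=\{W>\alpha(U)\}$ almost surely.

By Lemma 2.3, every upper level set of $H_1$ is nonnegatively correlated with every upper level set of $H_2$. Integrating over the two levels gives $\mathrm{Cov}(H_1,H_2)\ge0$. □

## 3 Main Results

Choose $t_0\ge4$ and integers $1\le\ell_j\le j$. Compute (2.5) with $\ell=\ell_j$, put $\delta_j=\delta(j,\ell_j)$, and apply hard thresholding as in Donoho *et al.* (1996):
$$\hat f=\sum_k\hat c_k\phi_k+\sum_{j:\,I(j,\ell_j)\ge\ell_j^4}K^{-1}\sum_k\hat b_{jk}\mathbf 1\{|\hat b_{jk}|>4C_*\delta_j\}\chi_{jk}.\tag{3.1}$$
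Only levels with $K\le2N$ occur. Write $[y]_j=\min\{j,\max(1,\lceil y\rceil)\}$. We use two versions of (3.1).

- The *adaptive* estimator $\hat f_{\rm ad}$ has $\ell_j=j$ and $t_0=4$. It uses $B$ and $D$, but not $s,p,q,r$.
- The *tuned* estimator $\hat f_{\rm tu}$ has $\ell_j=[\log_2(K^s\delta(j,1))]_j$ and $t_0=2\max(r,2)$ when $r<\infty$. For $r=\infty$ it is $\hat f_{\rm ad}$.

Call $r$ *critical* if it is finite and equals $p(s+1)$ or $p(2s+1)$. Put $\kappa=(1-p/q)_+/r$ for critical $r$, and $\kappa=0$ otherwise.

**Theorem 3.1** *Let $s>1/p$ and assume (2.1). For all $M,n_1,\dots,n_M$,*
$$\mathcal R(\hat f_{\rm tu})\lesssim L^\kappa\rho,\qquad \mathcal R(\hat f_{\rm ad})\lesssim L^{\kappa+3/4}\rho.$$
*If $r>p(2s+1)$ or $r=\infty$, then $\mathcal R(\hat f_{\rm ad})\lesssim\rho$.*

**Proof:** Put $\theta=\min(1,p/r)$ for $r<\infty$, and $\theta=0$ for $r=\infty$. Let
$$s'=s\theta+\sigma(1-\theta)=s-(1/p-1/r)_+.$$
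We begin with the tuned estimator and define
$$v_j=\min\{\delta_j,\ \delta_j^{1-\theta}K^{-s\theta},\ K^{-s'}\},\qquad v=\sup_jv_j.\tag{3.2}$$
We have $v\ge v_{j_0}\gtrsim N^{-1/2}$. The sequence $\ell_j$ is nondecreasing, so $\delta_{j+1}\ge\sqrt2\,\delta_j$.

*Step 1: $v\lesssim\rho$.* If $r=\infty$, then $v_j=\rho(j,j)$. If $r$ is finite and $r\le p$, then $v_j=\min\{\delta(j,1),K^{-s}\}\le2\rho(j,1)$.

Suppose $p<r<\infty$. Put $y=(K^s\delta_j)^p$ and $\ell=[\log_2y]_j$, so that $\ell\ge\ell_j$. If $y>K$, then $\rho(j,\ell)=K^{-s'}\ge v_j$. Otherwise $y\le2^\ell\le2\max(1,y)$, and
$$\rho(j,\ell)\ge2^{-\ell/r}\delta_j\gtrsim\delta_j\min(1,y^{-1/r})\ge v_j.$$

*Step 2: the stochastic error.* Put $\tau_j=2C_*\delta_j$ and $e_{jk}=|\hat b_{jk}-b_{jk}|\,\mathbf 1\{|\hat b_{jk}-b_{jk}|>\tau_j\}$. At a level retained in (3.1), the thresholded coefficient has error at most
$$3\min(|b_{jk}|,\tau_j)+3e_{jk}.$$
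At an omitted level, $\delta_j>j^{-3/2}\gtrsim RK^{-\sigma}\ge|b_{jk}|$. The error there is at most $C\min(|b_{jk}|,\delta_j)$.

At a retained level, Lemma 2.2 gives, for $2\le u\le t=t_0\ell_j$,
$$\mathbf E|e_j|_u^u\le\tau_j^{u-t}\,\mathbf E|\hat b_j-b_j|_t^t\le\tau_j^u2^{-t}.$$
If $\ell_j=j$, take $u=2$ and use $|e_j|_r\le K^{1/2}|e_j|_2$. This yields
$$(\mathbf E|e_j|_r^2)^{1/2}\lesssim\delta_jK^{-3/2}\le\sqrt{j/(KN)}.$$
If $\ell_j<j$, then $r<\infty$ and $\delta(j,1)\le2^{\ell_j}K^{-s}$, so $\delta_j\le4^{\ell_j}K^{-s}$ by (2.4). Taking $u=\max(r,2)$ yields
$$(\mathbf E|e_j|_r^2)^{1/2}\lesssim4^{-\ell_j}\delta_j\le\min(\delta_j,K^{-s})\le v_j.$$
The sum of $\min(\delta_j,K^{-s})$ over $j$ is at most a constant times its largest term, since one sequence grows and the other decays geometrically. So the $e_j$ contribute $O(v)$ in total. Including the coarse coefficients and using (2.2), we get
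$$(\mathbf E\|\hat f_{\rm tu}-f\|_r^2)^{1/2}\lesssim v+\Big\|\sum_jG_j\Big\|_r,\qquad G_j=K^{-1}\sum_k\min(|b_{jk}|,\delta_j)|\chi_{jk}|.\tag{3.3}$$

*Step 3: summation over levels.* We have $|b_j|_p\le RK^{-s}$, $|b_j|_r\le RK^{-s'}$ and $\min(|b|,\delta)\le\delta^{1-\theta}|b|^\theta$. Hence $\|G_j\|_r\lesssim v_j$.

Put $S_j=\sum_m\sqrt{n_m}/\lambda_m$, evaluated at $(j,\ell_j)$. Then
$$\delta_j\asymp\min\{(\ell_j/N)^{1/2}2^j,\ (\ell_j/S_j)^{1/2}2^{j/2}\}.\tag{3.4}$$
Since $\delta(j+1,1)\le2\delta(j,1)$, both $\ell_j$ and $\lambda_m^2$ change by at most $s+2$ between consecutive levels. Both are at least one. It follows that $v_j$ is comparable to the minimum of five sequences of the form $z_j2^{\omega j}$, where $z_j/z_{j'}\lesssim1+|j-j'|$. The exponents $\omega$ are
$$1,\qquad \tfrac12,\qquad 1-\theta-s\theta,\qquad \tfrac12(1-\theta)-s\theta,\qquad -s'.$$

For noncritical $r$, none of these is zero. Partition the levels according to which sequence attains the minimum. The sum over any finite subset of one part is bounded by a constant times its last term if $\omega>0$, and its first term if $\omega<0$. Hence $\sum_jv_j\lesssim v$.

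For critical $r$ we have $p<r<\infty$. The levels with $v_j=\delta_j$ or $v_j=K^{-s'}$ still contribute $O(v)$. Let $\mathcal J$ be the set of remaining levels. On $\mathcal J$ we have $\delta_j\le K^{-\sigma}\le1$, so $K\le2N$ and $|\mathcal J|\lesssim L$.

We use a summation device related to the Temlyakov property; see Kerkyacharian and Picard (2000). Define the function $\Lambda\ge0$ by $\Lambda^r=\sum_{\mathcal J}\delta_j^{r-p}G_j^p$. Pointwise,
$$G_j\lesssim\min\{\delta_j,\ \Lambda^{r/p}\delta_j^{1-r/p}\}.$$
Splitting the sum at $\delta_j=\Lambda$ gives $\sum_{\mathcal J}G_j\lesssim\Lambda$. By (2.2) and Hölder's inequality,
$$\|\Lambda\|_r^r\lesssim\sum_{\mathcal J}v_j^r(2^{js}|b_j|_p)^p\lesssim v^rL^{(1-p/q)_+}.$$
In every case, therefore,
$$\Big\|\sum_jG_j\Big\|_r\lesssim L^\kappa v,\qquad \mathcal R(\hat f_{\rm tu})\lesssim L^\kappa v\lesssim L^\kappa\rho.\tag{3.5}$$

*Step 4: the adaptive estimator.* Step 2, with $\ell_j=j$, gives (3.3) for $\hat f_{\rm ad}$ with $\delta(j,j)$ in place of $\delta_j$ in $G_j$. By (2.4), this multiplies $G_j$ by at most $j^{3/4}$. For large $C$, the levels $j>CL$ contribute at most a constant times $\sum_{j>CL}2^{-js'}\lesssim N^{-1/2}$. This proves the second bound.

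Finally, suppose $p(2s+1)<r<\infty$. Then $\delta(j,j)^{1-\theta}K^{-s\theta}$ grows geometrically. Let $J$ be the first level with $\delta(J,J)\ge2^{-J\sigma}$. Use the middle bound of (3.2), with $\delta(j,j)$, below $J$, and the last bound from $J$ onward. The total is at most $C2^{-Js'}=C\rho(J,J)\le C\rho$. The case $r=\infty$ is contained in (3.5). □

The lower bound holds for each design and each choice of biasing functions separately.

**Theorem 3.2** *Let $s>1/p$. For all $M,n_1,\dots,n_M$ and all $g_m$ satisfying (2.1), we have $\mathcal R^*\gtrsim\rho$. Consequently $\mathcal R^*\asymp\rho$ whenever $r$ is noncritical or $q\le p$.*

**Proof:** We show $\mathcal R^*\gtrsim\rho(j,\ell)$ for each $1\le\ell\le j$. We may assume that $j$ is at least a large constant $j_1$, because $\rho(j,\ell)\lesssim\rho(j_1,1)$ for $j<j_1$.

*Step 1: the alternatives.* Place $Q\asymp K2^{-\ell/2}$ consecutive intervals $J_1,\dots,J_Q$ in $[1/3,2/3]$, each of length $\lceil C_12^{\ell/2}\rceil/K$. In each $J_k$ choose an interior wavelet of level $j$, supported in an interval $\Delta_k\subset J_k$ of length $\asymp1/K$. Rescale it to have supremum norm one, and call it $\psi_k$. By (2.1), we can fix $C_1$ so large that
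$$\int_{J_k\setminus\Delta_k}g_m\ge2^{\ell/2}\int_{\Delta_{k'}}g_m\qquad\text{for all }m,k,k'.\tag{3.6}$$

Let $k_0=\lceil Q2^{-\ell/2}/8\rceil\asymp K2^{-\ell}$. For large $j_1$ we have $Q/k_0\ge4\cdot2^{\ell/4}$. By Massart (2007, Lemma 4.10), whenever $k_0\le Q/4$ there is a set $\Omega\subset\{0,1\}^Q$ of vectors with $k_0$ ones, mutual Hamming distances at least $k_0/2$, and $\log|\Omega|\ge0.233\,k_0\log(Q/k_0)$. Thus $\log|\Omega|\gtrsim k_0\ell$.

For $\omega\in\Omega\cup\{0\}$ put
$$f_\omega=1+\gamma\sum_k\omega_k\psi_k,\qquad \gamma=c_1\min\{\delta(j,\ell),K^{-s}2^{\ell/p}\}.$$
Since $\ell\le j$ and $s>1/p$, we have $\gamma\le c_1$. For small $c_1\le1/8$, all the $f_\omega$ belong to $F_{s,p,q}$. Their mutual $L_r$-distances are at least a constant times $\gamma2^{-\ell/r}$.

*Step 2: a random density in each stratum.* Fix a stratum and drop the index $m$. Let $w_0=g/\int g$, with law $P_0$ and distribution function $F_0$. Let $c\le1/2$ be a small constant, to be fixed in Step 3. The constants in Steps 2 and 3 do not depend on $c$.

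We construct a scale $\varsigma\le1$, random multipliers $A=(A_k)$, and a density $w_A$ such that $\mathbf Ew_A=w_0$, $w_A=A_kw_0$ on $\Delta_k$, and $w_A=w_0$ outside $[1/3,2/3]$.

Call the stratum *large* if $x>c^2$. In that case take $A_k=1$, $w_A=w_0$ and $\varsigma=c^2/x$.

Call it *small* if $x\le c^2$. In that case take $\varsigma=1$ and
$$\pi=\frac x{c\lambda}\le\sqrt x,\qquad \varepsilon=\max(2^{-\ell/2},\pi),\qquad h=\lceil\varepsilon/\pi\rceil.$$
Since $\lambda\le\sqrt n$, we have $\varepsilon/\pi\le\max(1,cK2^{-\ell/2})$. So $h\le Q$ for small $c$, and we can group the $J_k$ into consecutive blocks, each containing some number $h'\in[h,2h)$ of them.

With probability $1-\varepsilon$, declare $A$ *inactive* and set all $A_k=0$. Otherwise choose one index uniformly in each block, and set $A_k=h'/\varepsilon$ there and $A_k=0$ elsewhere. Then
$$\mathbf EA_k=1,\qquad P(A_k>0)\le\pi,\qquad A_k\le h'/\varepsilon\le4/\pi.$$
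On the part $O$ of a block outside the sets $\Delta_k$, put
$$w_A=w_0\Big(1-\sum_{k\text{ in the block}}(A_k-1)\frac{P_0(\Delta_k)}{P_0(O)}\Big).$$
This is nonnegative by (3.6) and $\varepsilon\ge2^{-\ell/2}$. Outside the blocks put $w_A=w_0$. Each block keeps its $P_0$-mass, and $\mathbf Ew_A=w_0$. The integral of $|w_A-w_0|$ over a block is $O(1/(\pi K))$. Hence the distribution function $F_A$ of $w_A$ satisfies
$$\|F_A-F_0\|_\infty\lesssim1/(\pi K)=c\lambda/\sqrt n.\tag{3.7}$$

For either kind of stratum, let $A'$ be an independent copy of $A$, and let $V$ be an independent standard normal vector in $\mathbf R^Q$. Put $\nu=\int w_0f_\omega\in[1/2,3/2]$ and
$$z_k=\arcsin\big(2e^{\varsigma^2/2}\gamma\omega_k/\nu\big),\qquad \eta_k=\sin(z_k+\varsigma V_k).$$
Then $|z_k|\lesssim\gamma\omega_k$ and $\mathbf E\eta_k=2\gamma\omega_k/\nu$. With $U=(A,A',V)$, define
$$H(y)=\sum_kA_k\eta_k\int_0^yw_0\psi_k,\qquad w_U=\tfrac12w_A\Big(1+\sum_k\eta_k\psi_k\Big)+\tfrac12(1-H(1))\,w_{A'}.$$
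Since $|\sum_k\eta_k\psi_k|\le1$, we have $|H(1)|\le1$, and $w_U$ is a density. By independence,
$$\mathbf Ew_U=w_0\Big(1+\frac\gamma\nu\sum_k\omega_k\Big(\psi_k-\int w_0\psi_k\Big)\Big)=\frac{w_0f_\omega}\nu=\frac{gf_\omega}{\int gf_\omega}.\tag{3.8}$$

*Step 3: negative association.* We check the hypothesis of Lemma 2.4 for the distribution functions $F_u$ of $w_u$.

Outside $[1/3,2/3]$, $w_u$ is a multiple of $w_0$ by a constant in $[1/2,3/2]$. Writing $\bar y=\min(y,1-y)$, we therefore have
$$\min\{F_u(y),1-F_u(y)\}\gtrsim\bar y,\qquad |F_u(y)-F_{u'}(y)|\lesssim\bar y\,\|F_u-F_{u'}\|_\infty.$$
Since $(\Phi^{-1})'(z)\lesssim1/\min(z,1-z)$, it follows that
$$d(u,u')\lesssim\sqrt n\,\|F_u-F_{u'}\|_\infty.\tag{3.9}$$

Because $\int\psi_k=0$, the quantity $|\int w_0\psi_k|$ is at most $|\Delta_k|$ times the oscillation of $w_0$ on $\Delta_k$. Also $\mathrm{TV}(w_0)\le B^2$, and a point $y$ cuts at most one $\Delta_k$. Hence
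$$\sup_y\sum_k\Big|\int_0^yw_0\psi_k\Big|\lesssim1/K.\tag{3.10}$$
We apply these bounds to $F_U=\frac12\{F_A+H+(1-H(1))F_{A'}\}$.

For a large stratum, (3.9) and (3.10) bound $d$ by $C\sqrt n\,\varsigma/K=Cc^2$ times the Euclidean distance between the vectors $V$. An $a$-Lipschitz function of a standard normal vector deviates from its mean by more than $t$ with probability at most $2e^{-t^2/(2a^2)}$ (Massart, 2007, Theorem 3.4). So the hypothesis holds for small $c$.

For a small stratum, (3.7), (3.9), (3.10) and $A_k\le4/\pi$ give $d\le C_2c\lambda$. When $A$ and $A'$ are both inactive, $F_U$ is one fixed distribution function. Thus any 1-Lipschitz $\alpha(U)$ equals a constant $a$ with probability at least $1-2\varepsilon$, and is always within $C_2c\lambda$ of $a$. Since $x\le1/4$,
$$\log(1/\varepsilon)\ge\tfrac12\min\{\ell\log2,\ \log(1/x)\}\ge\lambda^2/4.$$
It follows that $P(|\alpha(U)-a|>t)\le2\exp\{-t^2/(2C_2c)^2\}$ for all $t>0$. Again the hypothesis holds for small $c$.

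Fix such a $c$, and generate the strata independently by Lemma 2.4. By (3.8), the resulting law $\mathbf P_\omega$ belongs to $\mathcal P(f_\omega)$.

*Step 4: the information bound.* The density $w_U$ involves $\eta_k$ only through $A_k\eta_k$. So the observations in a stratum are a function, not depending on $\omega$, of
$$Z,\quad A,\quad A',\quad (z_k+\varsigma V_k)_{k:A_k>0}.$$
By data processing, the stratum contributes at most $\sum_kP(A_k>0)z_k^2/(2\varsigma^2)$ to the Kullback–Leibler divergence $\mathrm{KL}(\mathbf P_\omega,\mathbf P_0)$. This is $O(k_0\gamma^2x^2)$ for a large stratum and $O(k_0\gamma^2x/\lambda)$ for a small one. Summing over the strata,
$$\mathrm{KL}(\mathbf P_\omega,\mathbf P_0)\le Ck_0\gamma^2I(j,\ell)\le Cc_1^2k_0\ell\le\tfrac1{16}\log|\Omega|$$
for small $c_1$.

Fano's inequality (Tsybakov, 2009, Theorem 2.5) applies when $|\Omega|\ge2$ and this divergence bound holds. It states that every estimator, under some $\mathbf P_\omega$, errs by at least half the minimal separation with probability bounded below by an absolute constant. Hence $\mathcal R^*\gtrsim\gamma2^{-\ell/r}\asymp\rho(j,\ell)$. □

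We now evaluate the rate. Recall that $\sigma=s-1/p$ and $s'=s-(1/p-1/r)_+$.

**Theorem 3.3** *Let $s>1/p$ and assume (2.1).*

*(a) If $r<p(s+1)$, then for every design*
$$\mathcal R^*\asymp\min\{N^{-s/(2s+2)},\ S^{-s/(2s+1)}\}.$$

*In (b) and (c), all strata have the same size $n\asymp N^\vartheta$, where $0<\vartheta\le1$. The constants may depend on $\vartheta$ and on the constants in this relation.*

*(b) If $p(s+1)<r<p(2s+1)$, then*
$$\mathcal R^*\asymp\begin{cases}S^{-s/(2s+1)},&\vartheta\le\frac1{s+1},\\[2pt] n^{-sp/(2r)}\,(L/M)^{(1-p/r)/2},&\frac1{s+1}<\vartheta<\frac1{\sigma+1},\\[2pt] (L/N)^{s'/(2\sigma+2)},&\vartheta\ge\frac1{\sigma+1}.\end{cases}$$

*(c) If $r>p(2s+1)$ or $r=\infty$, then*
$$\mathcal R^*\asymp\begin{cases}(L^{3/2}/S)^{s'/(2\sigma+1)},&\vartheta<\frac1{\sigma+1},\\[2pt] (L/N)^{s'/(2\sigma+2)},&\vartheta\ge\frac1{\sigma+1}.\end{cases}$$

**Proof:** (a) Put $K_1=\max\{N^{1/(2s+2)},S^{1/(2s+1)}\}$. Bounding a minimum by a weighted geometric mean gives
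$$\min\{K/\sqrt N,\ K^{-s}2^{\ell/p}\}\le N^{-s/(2s+2)}\,2^{\ell/(p(s+1))},$$
$$\min\{\sqrt{K/S},\ K^{-s}2^{\ell/p}\}\le S^{-s/(2s+1)}\,2^{\ell/(p(2s+1))}.$$
By (2.4),
$$\rho(j,\ell)\lesssim\ell^{3/4}2^{-\ell/r+\ell/(p(s+1))}K_1^{-s}\lesssim K_1^{-s}.$$
The choice $\ell=1$, $K\asymp K_1$ gives the reverse inequality.

(b) and (c). By (3.5) and Theorem 3.2, $\mathcal R^*\asymp v$. Here $S=N/\sqrt n$, and (3.4) becomes
$$\delta_j^2\asymp\ell_jK^2/N\quad(K\lesssim\sqrt n),\qquad \delta_j^2\asymp\ell_j\lambda K/S\quad(K\gtrsim\sqrt n).$$
The sequence $K^\sigma\delta_j$ increases geometrically with bounded ratios. Let $K_2$ be the resolution at which it crosses one. There $j\asymp L$. Also $\ell_j\asymp j$, either because $r=\infty$, or because $p<\infty$ and $K_2^s\delta_j\asymp K_2^{1/p}$. Solving for $K_2$ gives two cases.

- If $\vartheta\ge1/(\sigma+1)$, then $K_2\asymp(N/L)^{1/(2\sigma+2)}\lesssim\sqrt n$.
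- If $\vartheta<1/(\sigma+1)$, then $K_2/\sqrt n$ grows as a power of $N$, up to logarithms. Hence $\lambda\asymp\sqrt L$ and $K_2\asymp(S/L^{3/2})^{1/(2\sigma+1)}$.

In case (c), the first four exponents in Step 3 of Theorem 3.1 are positive. So, up to constants, $v_j$ is largest at $K_2$, and $v\asymp K_2^{-s'}$.

In case (b), $\delta_j$ crosses $K^{-s}$ at $K\asymp K_1$. The three terms of (3.2) are therefore the minimum below $K_1$, between $K_1$ and $K_2$, and above $K_2$, respectively. The middle term has a positive exponent below $\sqrt n$ and a negative exponent above it. So, up to constants, $v_j$ is largest at the point of $[K_1,K_2]$ nearest to $\sqrt n$.

In the three ranges of $\vartheta$, this point has order $K_1$, $\sqrt n$ and $K_2$, respectively. The first and last give $K_1^{-s}$ and $K_2^{-s'}$. In the middle range, $K^s\delta(j,1)$ grows as a power of $N$ at $K\asymp\sqrt n$. Hence $\ell_j\asymp L$ and $\delta_j^2\asymp L/M$. Substituting into the middle term of (3.2) completes the proof. □

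**Remark 1:** Take $M=1$, $g_1=1$, $s=1$, $p=2$ and $r=3$. The minimax squared risk has order $N^{-1/2}$. Theorem 3.2 of Doosti and Dewan (2010), transposed to $[0,1]$, would give $N^{-3/4}$ as printed, or $N^{-5/8}$ with the exponent of their Theorem 3.1. Neither bound can hold uniformly over NA laws.

Their proof bounds the variances of the monotone parts of a scaling function by a constant times the variance of the function itself. But a monotone part differs by order $2^{j/2}$ between the two sides of the support, so its variance is of order $2^j$ at interior locations. Our least favorable laws depend on the stratum sizes. We make no claim about constants allowed to depend on one fixed infinite sequence.

**Remark 2:** For $r<p(s+1)$, the independent-data rate $N^{-s/(2s+1)}$ holds exactly when $S\asymp N$. If $N_b$ observations lie in strata of size at most $b$, then $N_b/\sqrt b\le S\le N_b+N/\sqrt b$. This gives the criterion stated in the Introduction. With equal strata and the same range of $r$, the rate stays at $N^{-s/(2s+2)}$ until $M$ exceeds the order $N^{s/(s+1)}$, and is $(MN)^{-s/(4s+2)}$ from then on.

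**Remark 3:** When $r$ is critical and $q>p$, a factor $L^{(1-p/q)/r}$ remains between our bounds. We have not determined the exact cost of adaptation for finite $r\le p(2s+1)$. Positively associated strata are not treated here.
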